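\documentclass[11pt, oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.25in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\cube{[0,1]^d}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\1{\mathbf{1}}
\def\Pcal{\mathcal{P}}\def\Acal{\mathcal{A}}\def\Ecal{\mathcal{E}}\def\Ical{\mathcal{I}}
\def\Dn{D^{(n)}}\def\Ln{L^{(n)}}\def\En{E^{(n)}_{p_0}}

\title{\bf Stratified Besov-Laplace priors for binary classification with vanishing class probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Bayesian estimation of a spatially inhomogeneous probability response function that may take the values zero and one. Dolmeta and Giordano obtained adaptive minimax posterior contraction rates with a hierarchical Besov-Laplace prior under a positivity assumption, and asked what happens without it. We show that their theorem then fails: at the linear ground truth $p_0(x)=x_1/2$, their posterior cannot contract at any polynomial rate faster than $n^{-1/3}$. We construct a new prior, independent of the sample size, which assigns separate discrete Besov-Laplace series to the different orders of magnitude of the class probabilities. Its posterior adapts at the exact minimax rate $n^{-\alpha/(2\alpha+d)}$, in $L^1$ and in $L^2$, uniformly over a larger family of Besov balls and with no positivity assumption. The same posterior attains the minimax Hellinger rate, which is polynomially slower. When the unknown Bayes risk $\theta$ is small, it attains the faster $L^1$-rate $(\theta/n)^{\alpha/(2\alpha+d)}$, down to $\theta=n^{-\alpha/(\alpha+d)}$, and this rate is optimal as well.
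\end{abstract}

\noindent\textbf{Keywords.} Adaptation; Bayes risk; Besov spaces; Hellinger distance; posterior contraction rates; rare events.

\tableofcontents

\section{Introduction}\label{Sec:Intro}

In binary classification one observes independent pairs $\Dn=\{(Y_i,X_i)\}_{i=1}^n$ of labels in $\{0,1\}$ and covariates in $\cube$, and wishes to learn the probability response function $p(x)=\Pr(Y=1|X=x)$. This function often reaches the ends of its range. An event may be impossible below a critical dose or load, certain above another one, or rare throughout. This article asks whether a posterior distribution can recover such a function at the optimal rate when its smoothness is unknown and spatially inhomogeneous.

The usual model for spatial inhomogeneity is a Besov space with integrability index one, \cite{DJ98}, and a natural prior is a wavelet series with Laplace coefficients, \cite{LSS09}. Contraction rates for these Besov-Laplace priors were first derived in \cite{ADH21}, and \cite{AW24} proved that Gaussian priors cannot match them in the white noise model. Adaptive versions were obtained in \cite{G23} for density estimation and in \cite{AS24} for white noise; see \cite{DG26} for recent work on point processes. Series priors with heavier tails are studied in \cite{AC24,ACE25,ACE26}. The classification result of \cite{AC24} concerns fractional posteriors and assumes that the logit of the ground truth is smooth. A smooth logit is also assumed in the theory for Gaussian priors, \cite{vdVvZ08,vdVvZ09}.

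For classification with Besov-Laplace priors, Giordano \cite{G25} treated the case of known smoothness. The closest work to ours is that of Dolmeta and Giordano \cite{DG25}. They place an $n$-dependent hyper-prior on the regularity and prove contraction in $L^1$ at rate $n^{-\alpha/(2\alpha+d)}$ towards each $p_0\in B^\alpha_1$, $\alpha>d$, with $\inf p_0>0$. (Their proof passes to the logit of $p_0$, and so also uses $\sup p_0<1$.) The case where $p_0$ is not bounded away from zero is posed there as an open question.

The difficulty goes beyond the choice of a link function. Near a zero of $p_0$ the labels are unusually informative, and the likelihood reacts to features that are far too small to matter in $L^1$. As Birg\'e \cite{B86} found for densities, the minimax Hellinger rate then differs from the minimax $L^1$-rate; see \cite{BFR23} for rates for conditional densities. The prior mass and testing method of \cite{GGvdV00} can only deliver the slower of the two, cf.~Remark \ref{Rem:Mass}. On the frequentist side, it is known that small values of a density can be exploited to estimate it faster, \cite{PR16}. Some Bayesian results allow zeros of a prescribed form, e.g.~\cite{R10}. We know of no published posterior contraction theorem giving the minimax $L^1$-rate over inhomogeneous Besov classes with arbitrary zeros.

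We answer the question of \cite{DG25} in two parts. Our main result, Theorem \ref{Theo:Main}, shows that a `stratified' Besov-Laplace prior satisfies the conclusion of their theorem with no positivity assumption. It strengthens that conclusion in the following further respects.
\begin{enumerate}
\item The prior does not depend on $n$, and the covariate density need not be bounded below.
\item The bound is non-asymptotic, holds in $L^2$, and is uniform over balls of the larger space $B^\alpha_{1,\infty}$. The threshold $\alpha>d$ can be lowered to any prescribed number above $d/2$.
\item The $L^1$-rate adapts to the Bayes risk $\theta$ as well as to $\alpha$, improving to $(\theta/n)^{\alpha/(2\alpha+d)}+n^{-\alpha/(\alpha+d)}$.
\item The same posterior attains the Hellinger rate $n^{-\alpha/(2\alpha+2d)}$.
\end{enumerate}
None of these rates has a logarithmic factor, and Proposition \ref{Prop:Minimax} gives matching lower bounds. The second part, Theorem \ref{Theo:Failure}, shows that a change of prior is necessary. For $p_0(x)=x_1/2$, the posterior of \cite{DG25} misses the rate $n^{-\alpha/(2\alpha+d)}$ by a power of $n$, for every $\alpha>d$ and in every dimension.

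The proof of the main result does not compare the marginal likelihood with the likelihood of $p_0$. It compares each parameter with a modified one, in which the part describing class probabilities above a threshold is replaced by an approximation of $p_0$, and the rest is kept. This gives one inequality for each threshold, and the inequalities are then solved jointly. Several ingredients have precedents. Hoffmann, Rousseau and Schmidt-Hieber \cite{HRS15} compared posterior masses along maps of a discrete parameter space in order to reach losses that testing cannot handle. Our description lengths and weighted union bound follow Barron and Cover \cite{BC91}, the coding of Besov balls is in the spirit of Birg\'e and Massart \cite{BM00}, and the final absorption step is analogous to hole-filling in elliptic regularity, \cite{W71}. For adaptation without logarithmic loss in other settings, see \cite{HRS15,GZ16}.

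Section \ref{Subsec:Prior} defines the prior, Section \ref{Subsec:Rates} states the main theorem, and Section \ref{Subsec:Lower} contains the two lower bounds. Limitations are discussed in Section \ref{Sec:Discussion}. All proofs are in Appendix \ref{Sec:Proof}.

\subsection{Main notation}\label{Subsec:Notation}

We write $\|\cdot\|_q$ and $\|\cdot\|_{q,\mu}$ for the $L^q$-norms on $\cube$ under Lebesgue measure and under a probability measure $\mu$. The symbols $\lesssim,\gtrsim,\simeq$ denote inequalities up to constants.

Fix an integer $S>d$. Let $(\psi_l,\ l\in\N)$ be an orthonormal tensor basis of boundary corrected Daubechies wavelets, ordered by resolution, whose coarsest scaling functions span the polynomials of degree less than $S$; see \cite{CDV93} and \cite[Section 4.3]{GN16}. The wavelets of level $J$ have indices $2^{Jd}<l\le 2^{(J+1)d}$ and are orthogonal to these polynomials. The first $2^{Jd}$ basis functions span the same space as the scaling functions of level $J$. The wavelets and scaling functions of level $J$ have the form $2^{Jd/2}\phi(2^J\cdot-k)$, with $k\in\mathbb Z^d$ and $\phi$ in a fixed finite set of bounded, compactly supported functions. In particular, for $q\in[1,\infty]$,
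\begin{equation}\label{Eq:Block}
 \Big\|\sum_{2^j\le l<2^{j+1}}a_l\psi_l\Big\|_q\lesssim 2^{j(1/2-1/q)}\|(a_l)_{2^j\le l<2^{j+1}}\|_{\ell^q}.
\end{equation}
For $g=\sum_lg_l\psi_l\in L^2$, $0<\alpha<S$ and $r\in[1,\infty]$, set
$$
 \|g\|_{B^\alpha_{r,\infty}}:=\sup_{j\ge0}2^{j(\alpha/d+1/2-1/r)}\|(g_l)_{2^j\le l<2^{j+1}}\|_{\ell^r},
 \qquad
 \|g\|_{B^\alpha_1}:=\sum_l l^{\alpha/d-1/2}|g_l|.
$$
The first norm is non-decreasing in $r$. The second is the one used in \cite{DG25}, and $B^\alpha_1\subset B^\alpha_{1,\infty}$.

For $u\in\R$ let $v(u):=\min\{u,1-u\}$. For $a,b\in[0,1]$ and $y\in\{0,1\}$ let
$$
 f_a(y):=a^y(1-a)^{1-y},\qquad h^2(a,b):=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2 .
$$
The set of measurable functions $p:\cube\to[0,1]$ is denoted by $\Pcal$, and $\Pcal(\alpha,r,R):=\{p\in\Pcal:\|p\|_{B^\alpha_{r,\infty}}\le R\}$.

\section{Stratified Besov-Laplace priors for binary classification}\label{Sec:Model}

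The data are $n$ independent pairs with
$$
 X_i\sim\mu,\qquad Y_i|X_i\sim\text{Bernoulli}(p(X_i)),\qquad p\in\Pcal,
$$
where $\mu$ is unknown and has a bounded Lebesgue density. We write $Q^{(n)}_p$ and $E^{(n)}_p$ for the law of $\Dn$ and its expectation. Up to a factor free of $p$, the likelihood is $\Ln(p)=\prod_{i=1}^nf_{p(X_i)}(Y_i)$. The squared Hellinger distance and the Bayes risk, that is the smallest possible misclassification probability, are
$$
 h_\mu^2(p,p_0):=\int h^2(p(x),p_0(x))\,d\mu(x),\qquad \theta(p_0):=\int v(p_0(x))\,d\mu(x).
$$

\subsection{The prior model}\label{Subsec:Prior}

We first recall the prior of \cite{DG25}, which we denote by $\Pi_n^{\rm DG}$. It is the law of $H\circ W$, where $H(u)=e^u/(1+e^u)$ and
\begin{equation}\label{Eq:DG}
 W=\sum_{l\ge1}\sigma_{\alpha,l}\,\xi_l\psi_l,\qquad
 \sigma_{\alpha,l}:=n^{-\frac d{2\alpha+d}}l^{-(\frac\alpha d-\frac12)}
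 =n^{-\frac12}\big(l/n^{\frac d{2\alpha+d}}\big)^{-(\frac\alpha d-\frac12)}.
\end{equation}
The $\xi_l$ are independent with density $e^{-|u|/2}/4$, and $\alpha$ is independent of them, with density proportional to $\exp(-n^{d/(2\alpha+d)})$ on $(d,\log n]$.

Our building block is a lattice version of \eqref{Eq:DG}, in which the effective dimension $n^{d/(2\alpha+d)}$ and the precision $n^{-1/2}$ become free hyper-parameters $L$ and $2^{-\nu}$. A \emph{code} is a triple $\kappa=(L,\nu,z)$, where $L,\nu\in\N=\{1,2,\dots\}$ and $z=(z_l)$ is a finitely supported sequence of integers. Its function and its length are
\begin{equation}\label{Eq:Code}
 w_\kappa:=2^{-\nu}\sum_{l\ge1}z_l\psi_l,\qquad K(\kappa):=L+\nu+\sum_{l\ge1}\gamma(l/L)|z_l|,
\end{equation}
where $\gamma(u):=u^{S/d}$ for $u\le1$ and $\gamma(u):=1+\log u$ for $u>1$. Under the law proportional to $e^{-\Lambda K(\kappa)}$, and given $(L,\nu)$, the $z_l$ are independent discrete Laplace variables with scales $1/(\Lambda\gamma(l/L))$.

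A function $p\in\Pcal$ is determined by the classifier $\1\{p>1/2\}$ and by the probability $v(p)$ of the less likely label. We use one series for the former, and separate series for each order of magnitude of the latter. For $j\in\N$ put
$$
 t_j:=2^{-j-1},\qquad \varphi_j(u):=\min\{v(u),2t_j\}\,\1\{v(u)>t_j\},\quad u\in\R .
$$
A \emph{layer of type $j$} is a pair $(j,\kappa)$. Its value at $x$ is $\varphi_j(w_\kappa(x))\in\{0\}\cup(t_j,2t_j]$, and it is \emph{active} at $x$ if this value is positive. A \emph{configuration} $\omega=(\kappa_0,\Acal)$ consists of a code $\kappa_0$ and a finite set $\Acal$ of layers. With $\max\emptyset:=0$, it defines
\begin{equation}\label{Eq:Link}
 V_\omega(x):=\max_{(j,\kappa)\in\Acal}\varphi_j(w_\kappa(x)),\qquad
 p_\omega(x):=\begin{cases}V_\omega(x),&w_{\kappa_0}(x)\le1/2,\\ 1-V_\omega(x),&w_{\kappa_0}(x)>1/2.\end{cases}
\end{equation}
The \emph{stratified Besov-Laplace prior} with parameter $\Lambda\ge S/d+3$ is the law of $p_\omega$ under
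\begin{equation}\label{Eq:Prior}
 \Pi(\omega)\propto e^{-\Lambda K(\omega)},\qquad K(\omega):=K(\kappa_0)+\sum_{(j,\kappa)\in\Acal}(j+K(\kappa)).
\end{equation}
We denote it by $\Pi$ as well. It is proper by Lemma \ref{Lem:Kraft}. Under \eqref{Eq:Prior}, each possible layer is included independently, with odds $e^{-\Lambda(j+K(\kappa))}$. The posterior is the ordinary one, $\Pi(\omega|\Dn)\propto\Pi(\omega)\Ln(p_\omega)$. It is defined for every data set, because some configurations have $0<p_\omega<1$ everywhere.

\begin{remark}[The role of the layers]
Under \eqref{Eq:DG}, one hyper-parameter sets the resolution everywhere. A zero of $p_0$ calls for a high resolution, which produces too much posterior spread where $p_0$ is of order one. Under \eqref{Eq:Prior}, fine structure at height $t_j$ is carried by layers of type $j$, and these have no effect wherever a layer of smaller type is active.
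\end{remark}

\subsection{Adaptive posterior contraction rates}\label{Subsec:Rates}

All our rates follow from a bound on the discrepancies
$$
 d_t^2(p,p_0):=\int\frac{|p-p_0|^2}{t+v(p_0)+|p-p_0|}\,d\mu,\qquad t\in(0,1].
$$
Up to constants, $d_1$ is the $L^2(\mu)$-distance, and the limit as $t\to0$ is the Hellinger distance.

\begin{theorem}\label{Theo:Main}
Fix $q>2$, and let $\Pi$ be the stratified Besov-Laplace prior with $\Lambda\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(q,S,d)$ is given in \eqref{Eq:Constants}. Let $R,A>0$, and let $\alpha\in(0,S)$ and $r\in[1,\infty]$ satisfy
\begin{equation}\label{Eq:Range}
 r(1+2\alpha/d)>q.
\end{equation}
There are constants $M,C$ such that the following holds for all $n\ge1$, all $\mu$ with density at most $A$, and all $p_0\in\Pcal(\alpha,r,R)$. The set $\mathcal G_n$ of those $p\in\Pcal$ for which
\begin{align}
 d_t^2(p,p_0)&\le Mn^{-1}(n/t)^{\frac d{2\alpha+d}}\quad\text{for all }t\in(0,1],\label{Eq:Master}\\
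 \|p-p_0\|_{2,\mu}&\le Mn^{-\frac\alpha{2\alpha+d}},\label{Eq:L2}\\
 \|p-p_0\|_{1,\mu}&\le M\Big[\big(\theta(p_0)/n\big)^{\frac\alpha{2\alpha+d}}+n^{-\frac\alpha{\alpha+d}}\Big],\label{Eq:L1}\\
 h_\mu(p,p_0)&\le Mn^{-\frac\alpha{2\alpha+2d}}\label{Eq:Hell}
\end{align}
all hold satisfies
$$
 \En\big[\Pi(\mathcal G_n^c|\Dn)\big]\le C\exp\big(-n^{\frac d{2\alpha+d}}\big).
$$
\end{theorem}

The prior depends on none of $n,\alpha,r,R,A,\mu$ and $\theta(p_0)$. For $q=3$ and $r=1$, condition \eqref{Eq:Range} reads $\alpha>d$. If the density of $\mu$ is also bounded below, as in \cite{DG25}, then \eqref{Eq:L2} gives the conclusion of the main theorem of that paper, for the prior $\Pi$ and every $[0,1]$-valued $p_0\in B^\alpha_1$. The restriction $\alpha<S$ is in force there too. The sets $\{p_0=0\}$ and $\{p_0=1\}$ may have positive measure, and nothing is assumed about their geometry or about the order of vanishing.

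For general $q$ and $r=1$, the range is $\alpha>d(q-1)/2$, and this threshold decreases to $d/2$ as $q\downarrow2$. In dimension one, any $q<3$ covers $B^1_{1,\infty}$, which contains the functions of bounded variation and hence step functions. For $r=\infty$, every H\"older smoothness $\alpha\in(0,S)$ is covered.

\begin{remark}[Posterior mean]
The losses $\|\cdot-p_0\|_{1,\mu}$, $\|\cdot-p_0\|_{2,\mu}$ and $h^2_\mu(\cdot,p_0)$ are convex and bounded on $\Pcal$. By Jensen's inequality and the exponential bound, the posterior mean of $p$ therefore attains the rates \eqref{Eq:L2}--\eqref{Eq:Hell} in expectation, uniformly over $\Pcal(\alpha,r,R)$.
\end{remark}

\subsection{Lower bounds}\label{Subsec:Lower}

The next statement follows from a standard hypercube construction. We include it to confirm that the rates above cannot be improved.

\begin{proposition}\label{Prop:Minimax}
Let $\mu$ be uniform, $\alpha\in(0,S)$, $r\in[1,\infty]$ and $R>0$. There is $c>0$ such that, for all large $n$, all $\theta\in[n^{-\alpha/(\alpha+d)},1/2]$ and every estimator $\hat p$ with values in $\Pcal$,
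\begin{align*}
 \sup_{p_0\in\Pcal(\alpha,r,R):\,\theta(p_0)\le\theta}Q^{(n)}_{p_0}\Big(\|\hat p-p_0\|_1\ge c(\theta/n)^{\frac\alpha{2\alpha+d}}\Big)&\ge c,\\
 \sup_{p_0\in\Pcal(\alpha,r,R)}Q^{(n)}_{p_0}\Big(h_\mu(\hat p,p_0)\ge cn^{-\frac\alpha{2\alpha+2d}}\Big)&\ge c .
\end{align*}
\end{proposition}

The case $\theta=1/2$ also gives the optimality of \eqref{Eq:L2}.

\begin{remark}[The prior mass condition]\label{Rem:Mass}
By the Varshamov--Gilbert bound, the hypercube used for the second claim contains $\exp(c'n^{d/(\alpha+d)})$ points at mutual Hellinger distance $\gtrsim n^{-\alpha/(2\alpha+2d)}$. For $\varepsilon_n\simeq n^{-\alpha/(2\alpha+d)}$ and large $n$, their Kullback--Leibler neighbourhoods of size $\varepsilon_n^2$ are disjoint. No prior can give mass $e^{-Cn\varepsilon_n^2}$ to all of them. Thus \eqref{Eq:L2} holds uniformly over a class on which the prior mass condition of \cite[Theorem 2.1]{GGvdV00} cannot hold uniformly at that rate.
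\end{remark}

Finally, we show that the positivity assumption cannot be removed for the prior \eqref{Eq:DG}.

\begin{theorem}\label{Theo:Failure}
Let $d\ge1$, let $\mu$ be uniform, and let $p_0(x)=x_1/2$. For every $\zeta>0$, as $n\to\infty$,
$$
 \En\Big[\Pi^{\rm DG}_n\big(p:\|p-p_0\|_1\le n^{-1/3-\zeta}\,\big|\,\Dn\big)\Big]\to0 .
$$
\end{theorem}

This $p_0$ belongs to every $B^\alpha_1$, and $\alpha/(2\alpha+d)>1/3$ for every $\alpha>d$. The proof shows that the zero of $p_0$ drives the posterior of the regularity hyper-parameter to the left endpoint $d$ of its range. A related mismatch, between likelihood-based tuning and the loss of interest, was found for linear functionals in \cite{S14}.

\section{Discussion}\label{Sec:Discussion}

Zeros of the class probabilities make the hierarchical prior \eqref{Eq:DG} undersmooth, but they do not prevent optimal Bayesian adaptation. Once each order of magnitude has its own resolution, one fixed prior is minimax in $L^1$, $L^2$ and Hellinger distance together, and it benefits from a small Bayes risk.

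Theorem \ref{Theo:Main} is a statement about rates. The constant $\Lambda_0$ is explicit but far too large to serve as practical advice, and we have not studied posterior sampling. The proof uses the discreteness of the coefficients. So, although $\Pi$ is independent of $n$, we do not settle the separate question raised in \cite{DG25} about the gamma-type hyper-priors of \cite{AS24}. For $r=1$, our argument needs $\alpha>d/2$ in order to control approximation errors in some $L^q$ with $q>2$. Theorem \ref{Theo:Failure} concerns the specific prior \eqref{Eq:DG}, and does not exclude other constructions based on the logistic link.

\clearpage
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}
\appendix

\section{Proofs}\label{Sec:Proof}

\subsection{Proof of Theorem \ref{Theo:Main}}\label{Subsec:MainProof}

Define
\begin{equation}\label{Eq:Constants}
\begin{gathered}
 \Gamma:=\Big\lceil\frac{4q+6}{q-2}\Big\rceil,\qquad m:=\lceil\Gamma\log_2(48\Gamma)\rceil,\qquad \lambda:=\frac1{\Gamma+3},\\
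 \Lambda_1:=S/d+3,\qquad \Lambda_0:=\Lambda_1\big(1+2^{m+8}/\lambda\big),
\end{gathered}
\end{equation}
so that $\Gamma\ge5$ and $m\ge39$. In Sections \ref{Subsec:MainProof} and \ref{Subsec:Aux}, unspecified constants depend only on $q,\Lambda,\alpha,r,R,A,d$ and the wavelet basis. Put $\rho:=d/(2\alpha+d)\in(0,1)$ and, for $k\in\N$,
\begin{equation}\label{Eq:Nk}
 \varepsilon_k:=(t_k/n)^{\frac\alpha{2\alpha+d}},\qquad N_k:=(n/t_k)^\rho=\varepsilon_k^{-d/\alpha}=n\varepsilon_k^2/t_k .
\end{equation}
Note that $N_{k+i}=2^{\rho i}N_k\le2^iN_k$.

Let $[u]_k$ be the projection of $u$ onto $[t_k,1-t_k]$. For $a,b\in[0,1]$ with $a\neq b$, and $c\in(0,1)$,
\begin{equation}\label{Eq:Hfacts}
\begin{gathered}
 h^2(a,c)\le\frac{(a-c)^2}{c(1-c)},\qquad h([a]_k,[b]_k)\le h(a,b),\\
 \frac14\,\frac{(a-b)^2}{v(a)+|a-b|}\le h^2(a,b)\le\frac{4(a-b)^2}{v(a)+|a-b|}.
\end{gathered}
\end{equation}
The second inequality holds because the interval between $[a]_k$ and $[b]_k$ is a point or lies between $a$ and $b$. The others follow from $(\sqrt a-\sqrt b)^2=(a-b)^2/(\sqrt a+\sqrt b)^2$ and the same identity for $1-a$ and $1-b$.

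Let $\omega_{\le k}$ be the configuration obtained from $\omega$ by deleting all layers of type greater than $k$. These layers have values at most $t_k$, so $[p_\omega]_k$ depends only on $\omega_{\le k}$. Suppressing $\omega$ from the notation, set
\begin{gather*}
 K_k:=K(\omega_{\le k}),\qquad \Delta_k(x):=h^2\big([p_\omega(x)]_k,[p_0(x)]_k\big),\\
 \Ecal_k:=\sum_{i=1}^n\Delta_k(X_i)+n\int\Delta_k\,d\mu .
\end{gather*}
We work under the joint law in which $\Dn\sim Q^{(n)}_{p_0}$ and $\omega|\Dn\sim\Pi(\cdot|\Dn)$. The aim is to show that, with high probability, $\Ecal_k\lesssim N_k$ for all $k$.

\medskip\noindent\emph{Step 1: comparison of posterior masses.}
Fix $k$. Let $\omega^*=(\kappa^*,\Acal^*)$ be the configuration from Lemma \ref{Lem:Replace} below, which has $K(\omega^*)\lesssim N_k$. For $\omega=(\kappa_0,\Acal)$ define
\begin{equation}\label{Eq:T}
 T\omega:=\big(\kappa^*,\ \Acal^*\cup\{(j,\kappa)\in\Acal:j>k\}\big).
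\end{equation}
Then $K(T\omega)\le K(\omega)-K_k+K(\omega^*)$, that is, $\Pi(\omega)e^{\Lambda K_k}\le e^{\Lambda K(\omega^*)}\Pi(T\omega)$. The map $\omega\mapsto(T\omega,\omega_{\le k},\Acal\cap\Acal^*)$ is injective, and its last component takes at most $2^{|\Acal^*|}\le e^{K(\omega^*)}$ values. Summing over the second component with Lemma \ref{Lem:Kraft}, we obtain for every data set
$$
 \sum_\omega\Pi(\omega)\Ln(p_{T\omega})e^{(\Lambda-\Lambda_1)K_k}\le e^{(\Lambda+1)K(\omega^*)}\sum_{\omega'}\Pi(\omega')\Ln(p_{\omega'}).
$$
So the posterior expectation of $e^{(\Lambda-\Lambda_1)K_k}\Ln(p_{T\omega})/\Ln(p_\omega)$ is at most $e^{CN_k}$. By Markov's inequality, with probability at least $1-e^{-N_k}$,
\begin{equation}\label{Eq:Step1}
 (\Lambda-\Lambda_1)K_k\le\log\frac{\Ln(p_\omega)}{\Ln(p_{T\omega})}+CN_k .
\end{equation}

\medskip\noindent\emph{Step 2: a uniform bound on the likelihood ratio.}
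Let $Z_\omega$ be as in Lemma \ref{Lem:Replace}. By \eqref{Eq:Moment} and independence, for each fixed $\omega$,
$$
 \En\exp\Big\{\lambda\sum_{i=1}^nZ_\omega(X_i,Y_i)+\frac\lambda{32}\Ecal_k\Big\}\le e^{CN_k}.
$$
The exponent depends on $\omega$ only through $\omega_{\le k+m+6}$. Multiply by $e^{-\Lambda_1K_{k+m+6}}$, sum over the possible values of $\omega_{\le k+m+6}$ using Lemma \ref{Lem:Kraft}, and apply Markov's inequality. With probability at least $1-e^{-N_k}$, simultaneously for all $\omega$,
\begin{equation}\label{Eq:Step2}
 \sum_{i=1}^nZ_\omega(X_i,Y_i)+\frac{\Ecal_k}{32}\le\frac{\Lambda_1}\lambda K_{k+m+6}+CN_k .
\end{equation}

\medskip\noindent\emph{Step 3: absorption.}
Outside an event of probability at most $2\sum_ke^{-N_k}\le Ce^{-n^\rho}$, the bounds \eqref{Eq:Step1} and \eqref{Eq:Step2} hold for all $k$. Together with \eqref{Eq:Pointwise}, summed over the observations, they give
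\begin{equation}\label{Eq:Recursion}
 (\Lambda-\Lambda_1)K_k+\frac{\Ecal_k}{32}\le\frac{\Lambda_1}\lambda K_{k+m+6}+200\sum_{i\ge m}4^{-i}\Ecal_{k+i+3}+CN_k,\qquad k\in\N .
\end{equation}
Let $\Psi:=\sup_kN_k^{-1}\{(\Lambda-\Lambda_1)K_k+\Ecal_k/32\}$. It is finite, since $K_k\le K(\omega)$, $\Ecal_k\le4n$ and $N_k\ge1$. By \eqref{Eq:Constants}, the first two terms on the right of \eqref{Eq:Recursion} are at most
$$
 \frac{2^{m+6}\Lambda_1}{\lambda(\Lambda-\Lambda_1)}\Psi N_k\le\frac{\Psi N_k}4
 \qquad\text{and}\qquad
 6400\,\Psi N_k\sum_{i\ge m}4^{-i}2^{i+3}\le\frac{\Psi N_k}4,
$$
respectively. Hence $\Psi\le\Psi/2+C$, and therefore
\begin{equation}\label{Eq:AllLevels}
 \int\Delta_k\,d\mu\lesssim N_k/n\qquad\text{for all }k\in\N .
\end{equation}

\medskip\noindent\emph{Step 4: the four losses.}
Fix $k$ and $x$. Write $a=p_0(x)$, $b=p_\omega(x)$, $\delta=|a-b|$ and $u=v(a)+\delta$, and suppose $\delta>0$. Let $j$ be the smallest integer $j\ge k$ with $t_j\le u/12$. Then $2^{k-j}=t_j/t_k\ge u/(24(u+t_k))$. If $\delta\le v(a)/2$, then $v(a),v(b)\ge u/3$ and the projection $[\cdot]_j$ moves neither point. Otherwise $\delta>u/3\ge4t_j$. In both cases $|[a]_j-[b]_j|\in[\delta/2,\delta]$. Since $v([a]_j)\le v(a)+t_j$, \eqref{Eq:Hfacts} gives $\Delta_j(x)\ge\delta^2/(32u)$. Thus
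$$
 \frac{\delta^2}{t_k+v(a)+\delta}\le768\sum_{j\ge k}2^{k-j}\Delta_j(x).
$$
Integrating, and using \eqref{Eq:AllLevels} and $\rho<1$, we find $d^2_{t_k}(p_\omega,p_0)\lesssim N_k/n$. For any $t\in(0,1]$ there is a $k$ with $t/4\le t_k\le t$, and $d_t\le d_{t_k}$. This proves \eqref{Eq:Master}, and the choice $t=1$ gives \eqref{Eq:L2}.

Next take $t=\max\{\theta(p_0),n^{-\alpha/(\alpha+d)}\}$ and $\varepsilon=(t/n)^{\alpha/(2\alpha+d)}$, so that $\varepsilon\le t$ and $d_t^2\lesssim\varepsilon^2/t$. By the Cauchy--Schwarz inequality, $\|p_\omega-p_0\|_{1,\mu}^2\le d_t^2\,(2t+\|p_\omega-p_0\|_{1,\mu})$. Hence $\|p_\omega-p_0\|_{1,\mu}\le\sqrt{2t}\,d_t+d_t^2\lesssim\varepsilon$, which is \eqref{Eq:L1}.

Finally, treating the cases $\delta\ge t$ and $\delta<t$ separately in \eqref{Eq:Hfacts} gives $h_\mu^2\le8d_t^2+4t$ for every $t$. The choice $t=n^{-\alpha/(\alpha+d)}$ proves \eqref{Eq:Hell}. \qed

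\subsection{Auxiliary results}\label{Subsec:Aux}

The first three lemmas are elementary. The fourth constructs the replacement used above and is the core of the argument.

\begin{lemma}\label{Lem:Kraft}
With $\Lambda_1=S/d+3$, we have $\sum_\omega e^{-\Lambda_1K(\omega)}\le1$.
\end{lemma}

\begin{proof}
The sum $\sum_{z\in\mathbb Z}e^{-u|z|}=1+2/(e^u-1)$ is at most $1+2/u$ for $u>0$, and at most $1+4e^{-u}$ for $u\ge1$. Hence, for fixed $L$, using $L^L/L!\le e^L$,
$$
 \log\sum_ze^{-\Lambda_1\sum_l\gamma(l/L)|z_l|}\le\sum_{l\le L}\log\big(2(L/l)^{S/d}\big)+4\sum_{l>L}(el/L)^{-2}\le(S/d+2)L .
$$
So $\sum_\kappa e^{-\Lambda_1K(\kappa)}\le\sum_{L,\nu\ge1}e^{-L-3\nu}\le1/2$. The sum over configurations is then at most $\frac12\prod_{(j,\kappa)}(1+e^{-\Lambda_1(j+K(\kappa))})\le\frac12e^{1/2}\le1$.
\end{proof}

\begin{lemma}\label{Lem:Approx}
Assume \eqref{Eq:Range}, and let $g\in L^2$ satisfy $\|g\|_{B^\alpha_{r,\infty}}\le R'$. For every $\varepsilon\in(0,1]$ there is a code $\kappa$ with $\|w_\kappa-g\|_{q,\mu}\le\varepsilon$ and $K(\kappa)\lesssim\varepsilon^{-d/\alpha}$, where the constant may depend on $R'$. There is also a fixed code $\kappa^\circ$ with $|w_{\kappa^\circ}-1/2|<1/4$ everywhere.
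\end{lemma}

\begin{proof}
We may assume $r\le q$, since replacing a larger $r$ by $q$ preserves both hypotheses. Put $\sigma=\alpha/d+1/2$, so that $r\sigma>q/2>1$. On the $j$th block $2^j\le l<2^{j+1}$ we have $\sum|g_l|\lesssim2^{j(1-\sigma)}$ and $\sum|g_l|^r\lesssim2^{j(1-r\sigma)}$.

For $J\ge1$ take $L=2^J$, $\nu=\lceil J\sigma\rceil$ and $\delta=2^{-\nu}\simeq L^{-\sigma}$. Let $z_l$ be $g_l/\delta$ rounded towards zero. Then $z$ is finitely supported, $|z_l|\le\min\{|g_l/\delta|,|g_l/\delta|^r\}$, and $|g_l-\delta z_l|\le\min\{\delta,|g_l|\}$. As $S/d+1-\sigma>0$ and $r\sigma>1$,
$$
 \sum_l\gamma(l/L)|z_l|\lesssim\delta^{-1}\sum_{j<J}2^{(j-J)S/d}2^{j(1-\sigma)}+\delta^{-r}\sum_{j\ge J}(2+j-J)2^{j(1-r\sigma)}\lesssim L .
$$
Thus $K(\kappa)\lesssim L$. By \eqref{Eq:Block} and $r\sigma>q/2$,
$$
 \|w_\kappa-g\|_q\lesssim\sum_{j<J}2^{j/2}\delta+\sum_{j\ge J}2^{j(1/2-1/q)}\big(\delta^{q-r}2^{j(1-r\sigma)}\big)^{1/q}\lesssim L^{-\alpha/d}.
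$$
Since $\|\cdot\|_{q,\mu}\le A^{1/q}\|\cdot\|_q$, it suffices to take $L$ comparable to a large multiple of $\varepsilon^{-d/\alpha}$. For the last claim, the constant $1/2$ is a finite combination of the bounded functions $\psi_l$, and we round its coefficients on a fine enough lattice.
\end{proof}

\begin{lemma}\label{Lem:OneSided}
Let $a,a^*,b\in[0,1]$ and $c\in(0,1)$ satisfy $(a^*-c)(b-c)\le0$. If $Y\sim\textnormal{Bernoulli}(a)$, then
$$
 E\sqrt{f_b(Y)/f_c(Y)}\le1-\frac{h^2(b,c)}4+\frac{(a-a^*)^2}{c(1-c)} .
$$
\end{lemma}

\begin{proof}
The left side equals $1-h^2(b,c)/2+(a-c)u$, where $u=\sqrt{b/c}-\sqrt{(1-b)/(1-c)}$. The number $u$ has the sign of $b-c$, so $(a-c)u\le(a-a^*)u$. By the Cauchy--Schwarz inequality, $|u|\le h(b,c)/\sqrt{c(1-c)}$. Now use $xy\le x^2/4+y^2$.
\end{proof}

\begin{lemma}\label{Lem:Replace}
Under the assumptions of Theorem \ref{Theo:Main}, for all $n,k\in\N$ there is a non-random configuration $\omega^*=(\kappa^*,\Acal^*)$ with $K(\omega^*)\lesssim N_k$ and the following properties. For every $\omega$, the configuration $T\omega$ in \eqref{Eq:T} satisfies $0<p_{T\omega}<1$. Moreover, there is a bounded measurable function $Z_\omega$, depending on $\omega$ only through $\omega_{\le k+m+6}$, such that for all $x\in\cube$ and $y\in\{0,1\}$,
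\begin{equation}\label{Eq:Pointwise}
 \log\frac{f_{p_\omega(x)}(y)}{f_{p_{T\omega}(x)}(y)}\le Z_\omega(x,y)+200\sum_{i\ge m}4^{-i}\Delta_{k+i+3}(x)+\frac{4N_k}n,
\end{equation}
and
\begin{equation}\label{Eq:Moment}
 E^{(1)}_{p_0}\exp\Big\{\lambda Z_\omega(X,Y)+\frac\lambda{32}\Delta_k(X)\Big\}\le1-\frac\lambda{16}\int\Delta_k\,d\mu+\frac{CN_k}n .
\end{equation}
\end{lemma}

The configuration $\omega^*$ has two kinds of layers. `Accurate' layers approximate $p_0$ down to a fixed multiple of the height $t_k$. Below that height, deleting layers of $\omega$ may expose values much smaller than $v(p_0)$, and accurate layers would be too long. There we add `floors' of height about $t_k(v(p_0)/t_k)^\Gamma$. They are high enough to limit the loss of likelihood at the rare labels, and low enough that their cost at the frequent labels is the small sum in \eqref{Eq:Pointwise}.

\begin{proof}
Write $t=t_k$, $\varepsilon=\varepsilon_k$, $\ell=k+m$, $s=t_\ell=2^{-m}t$ and $v_0=v(p_0)$.

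\medskip\noindent\emph{Step 1: construction of $\omega^*$.}
For $j\le\ell$, Lemma \ref{Lem:Approx} provides a code $\kappa_j$ with $K(\kappa_j)\lesssim N_j$ such that $e_j:=|w_{\kappa_j}-p_0|$ satisfies $\|e_j\|_{q,\mu}\le\varepsilon_j$. The accurate layers are $(j,\kappa_j)$, $1\le j\le\ell$, and we take $\kappa^*=\kappa_\ell$. Let $V^*(x)\in\{0\}\cup(s,1/2]$ be the maximum of their values at $x$.

Let $I$ be the smallest integer $I\ge m$ with $2^{-\Gamma I}\le(\varepsilon/t)^2$. Since $(t/\varepsilon)^2\le n$, we have $I\le m+\log_2n$. By minimality,
\begin{equation}\label{Eq:I}
 \varepsilon/t<2^{-\Gamma(I-1)/2}\quad\text{and hence}\quad 2^I\varepsilon\le1,\qquad\text{if }I>m .
\end{equation}
For $m\le i<I$ put $\tau_i=2^{-i}t$ and $g_i=(p_0-\tau_i/2)/(1-\tau_i)$. The $B^\alpha_{r,\infty}$-norms of the $g_i$ are bounded by a constant. So there are codes $\tilde\kappa_i$ with
$$
 \|w_{\tilde\kappa_i}-g_i\|_{q,\mu}\le2^I\varepsilon,\qquad K(\tilde\kappa_i)\lesssim2^{-Id/\alpha}N_k .
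$$
Put $\tilde\kappa_I=\kappa^\circ$. For $m\le i\le I$, floor $i$ is the layer $(k+\Gamma i,\tilde\kappa_i)$. When it is active, its value lies in $(2^{-\Gamma i}t,2^{1-\Gamma i}t]$. Floor $I$ is active everywhere, so the maximum $G(x)$ of the values of the floors satisfies
\begin{equation}\label{Eq:G}
 2^{-\Gamma I}t<G(x)\le s .
\end{equation}
Let $\Acal^*$ consist of the accurate layers and the floors. Then $0<p_{T\omega}<1$ by \eqref{Eq:G}, and
$$
 K(\omega^*)\lesssim\sum_{j\le\ell}N_j+I2^{-Id/\alpha}N_k+(k+I)^2\lesssim N_k,
$$
because the $N_j$ grow geometrically and $k+I\lesssim\log(n/t)$.

\medskip\noindent\emph{Step 2: the exceptional set.}
Let $B=\emptyset$ if $I=m$, and otherwise let
$$
 B:=\{e_\ell>1/4\}\cup\bigcup_{m\le i<I}\{|w_{\tilde\kappa_i}-g_i|>\tau_i/4\}.
$$
The function $v$ is $1$-Lipschitz, $v(g_i)=(v_0-\tau_i/2)/(1-\tau_i)$, and $t_{k+\Gamma i}<\tau_i/4$. Therefore, for $x\notin B$ and $m\le i<I$,
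\begin{equation}\label{Eq:Active}
 v_0(x)\ge\tau_i\ \Longrightarrow\ \text{floor $i$ is active at $x$}\ \Longrightarrow\ v_0(x)>\tau_i/4 .
\end{equation}
If $I>m$, then Markov's inequality, \eqref{Eq:I} and $\Gamma(q-2)/2\ge2q+3$ give
$$
 \mu(B)\lesssim I(4^I\varepsilon/t)^q\lesssim I\,2^{2qI-\Gamma I(q-2)/2}(\varepsilon/t)^2\le4^{-I}(\varepsilon/t)^2 .
$$
We collect all approximation errors in one function $\eta$, which does not depend on $\omega$. By \eqref{Eq:Nk},
\begin{equation}\label{Eq:Eta}
 \eta:=\sum_{j\le\ell}\frac{e_j^2}{t_j}+4^It\,\1_B\qquad\text{satisfies}\qquad n\int\eta\,d\mu\lesssim\sum_{j\le\ell}N_j+N_k\lesssim N_k .
\end{equation}

\medskip\noindent\emph{Step 3: notation at a point.}
Fix $x$ and omit it from the notation. We assume $w_{\kappa_\ell}\le1/2$. The other case is identical after exchanging the two labels, which leaves $v_0$, the values of all layers, the $e_j$ and the $\Delta_j$ unchanged. Let $V=V_\omega$, and let $U\le\min\{t,V\}$ be the maximum of the values of the layers of $\omega$ of type greater than $k$. Put
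\begin{gather*}
 a=p_0,\qquad b=p_\omega\in\{V,1-V\},\qquad b'=p_{T\omega}=\max\{U,V^*,G\},\\
 \bar b=[b]_{\ell+6},\qquad c=\max\{U,V^*,s\}\in[s,1/2],\qquad
 a^*=\begin{cases}V^*,&V^*>0,\\ \min\{a,s\},&V^*=0.\end{cases}
\end{gather*}
Both $\bar b$ and $c$ depend on $\omega$ only through $\omega_{\le\ell+6}$. We claim that
\begin{equation}\label{Eq:Chi}
 h^2([c]_k,[a]_k)\le\chi^2:=\frac{(a-a^*)^2}{c(1-c)}\lesssim\eta .
\end{equation}
The first inequality follows from \eqref{Eq:Hfacts}, since $[c]_k=[a^*]_k=\max\{t,V^*\}\in[c,1/2]$.

For the second, suppose first that $V^*=0$. Then the accurate layer of type $\ell$ is inactive, so $w_{\kappa_\ell}\le s$ and
\begin{equation}\label{Eq:aSmall}
 a\le s+e_\ell\qquad\text{if }V^*=0 .
\end{equation}
This gives $\chi^2\le2e_\ell^2/s$. Suppose next that $V^*\in(t_j,2t_j]$ for some $j\le\ell$. Then $V^*=\min\{v(w_{\kappa_j}),2t_j\}\le v_0+e_j$. If $V^*<2t_j$, also $v_0\le V^*+e_j$. If $V^*=2t_j$ and $j\ge2$, the accurate layer of type $j-1$ is inactive, so $v_0\le V^*+e_{j-1}$. If $V^*=2t_1=1/2$, then $v_0\le V^*$. Finally, $a-v_0=(2a-1)_+\le2e_\ell$. With $e_0:=0$, we conclude that $|a-a^*|\le e_j+e_{j-1}+2e_\ell$. As $c(1-c)\ge t_j/2$, this proves \eqref{Eq:Chi}.

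In the remaining steps we define $Z=Z_\omega(x,\cdot)$, check \eqref{Eq:Pointwise}, and show that, for $Y\sim\text{Bernoulli}(a)$,
\begin{equation}\label{Eq:CondMoment}
 Ee^{\lambda(Z(Y)+\Delta_k/32)}\le1-\lambda\Delta_k/16+C\eta .
\end{equation}
Integrating over $x$ and using \eqref{Eq:Eta} then gives \eqref{Eq:Moment}. We distinguish two cases; which one occurs depends on $\omega$ only through $\omega_{\le k}$.

\medskip\noindent\emph{Step 4: the case $V^*=0$ and $b\le t$.}
Set $Z=t\1_B$. Here $[b]_k=t=[c]_k$, so $\Delta_k\lesssim\eta$ by \eqref{Eq:Chi}. Since also $Z\le\eta$ and $Z+\Delta_k/32\le1$, \eqref{Eq:CondMoment} follows.

No layer of $\omega$ of type at most $k$ is active, so $b=V=U$ and $b'=\max\{b,G\}$. Thus, for both values of $y$,
$$
 \log\frac{f_b(y)}{f_{b'}(y)}\le-\log(1-G)\,\1\{V<G\}\le2G\,\1\{V<G\}.
$$
Suppose $V<G$, and let floor $i$ attain the maximum $G$, so that $2G\le4\cdot2^{-\Gamma i}t$.
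\begin{itemize}
\item If $x\in B$, then $2G\le2s\le Z$.
\item If $i=I$, then $2G\le4\varepsilon^2/t=4N_k/n$.
\item If $x\notin B$ and $i<I$, then $v_0>\tau_i/4$ by \eqref{Eq:Active}, whereas $V<G\le\tau_i/8=t_{k+i+3}$. So $\Delta_{k+i+3}\ge(\sqrt{\tau_i/4}-\sqrt{\tau_i/8})^2\ge\tau_i/50$, and $2G\le4\cdot4^{-i}\tau_i\le200\cdot4^{-i}\Delta_{k+i+3}$.
\end{itemize}
This proves \eqref{Eq:Pointwise} in the present case.

\medskip\noindent\emph{Step 5: the case $V^*>0$ or $b>t$.}
Write $\bar h=h(\bar b,c)$ and set
$$
 Z=Z_1+Z_2+\frac{\bar h^2}{24}+t\1_B,\qquad Z_1(y)=\log\frac{f_{\bar b}(y)}{f_c(y)},\qquad Z_2(y)=y\log(s/G)\,\1\{c=s\}.
$$
If $b\ne\bar b$, then $\bar b\in\{s/64,1-s/64\}$. In that event $\bar h^2\ge(\sqrt s-\sqrt{s/64})^2=49s/64$, and $\log(f_b/f_{\bar b})\le2s/64\le\bar h^2/24$. Further, if $c>s$ then $b'=c$, while if $c=s$ then $G\le b'\le s$. So $\log(f_c/f_{b'})\le Z_2$. Adding these bounds gives $\log(f_b/f_{b'})\le Z$, and hence \eqref{Eq:Pointwise}.

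We next check that $(a^*-c)(\bar b-c)\le0$. If $V^*>0$, then either $c=a^*$, or $a^*<c=U\le\bar b$. If $V^*=0$, then $a^*\le c\le t<\bar b$. Lemma \ref{Lem:OneSided} therefore yields
\begin{equation}\label{Eq:Z1}
 Ee^{Z_1/2}-1\le-\bar h^2/4+\chi^2 .
\end{equation}

For $Z_2$ we claim that
\begin{equation}\label{Eq:Z2}
 \Gamma\big(Ee^{Z_2/\Gamma}-1\big)\le\bar h^2/6+C\eta .
\end{equation}
We may assume $c=s$. Then $V^*=0$ and $\bar b>t$, so $\bar h^2\ge(\sqrt t-\sqrt s)^2\ge t/4$. Since $Ee^{Z_2/\Gamma}-1\le a(s/G)^{1/\Gamma}$ and $2^{m/\Gamma}\ge48\Gamma$, it suffices to show
\begin{equation}\label{Eq:Floor}
 a(s/G)^{1/\Gamma}\le2^{1-m/\Gamma}t+C\eta .
\end{equation}
If $x\in B$, then \eqref{Eq:G} and \eqref{Eq:aSmall} bound the left side by $2^I(t+e_\ell)\le2\cdot4^It+e_\ell^2/t\lesssim\eta$. If $x\notin B$, let $i$ be the smallest integer in $[m,I)$ with $v_0\ge\tau_i$, and let $i=I$ if there is none. Floor $i$ is active, so $(s/G)^{1/\Gamma}\le2^{i-m/\Gamma}$.
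\begin{itemize}
\item If $i=m$, then \eqref{Eq:aSmall} gives $a\le2s+e_\ell^2/s\le2^{1-m}t+\eta$.
\item If $i>m$, then $I>m$, so $e_\ell\le1/4$ and $a\le1/2$ by \eqref{Eq:aSmall}. Hence $a=v_0<\tau_{i-1}=2^{1-i}t$.
\end{itemize}
In both cases \eqref{Eq:Floor} follows, which proves \eqref{Eq:Z2}.

Finally, let $Z_3=\bar h^2/24+t\1_B+\Delta_k/32\in[0,1]$, so that $e^{Z_3}-1\le2Z_3$. The weights $2\lambda,\Gamma\lambda,\lambda$ sum to one. By convexity of the exponential, \eqref{Eq:Z1}, \eqref{Eq:Z2} and \eqref{Eq:Chi},
\begin{align*}
 \lambda^{-1}\big(Ee^{\lambda(Z_1+Z_2+Z_3)}-1\big)
 &\le2\big(Ee^{Z_1/2}-1\big)+\Gamma\big(Ee^{Z_2/\Gamma}-1\big)+2Z_3\\
 &\le\Big(-\frac12+\frac16+\frac1{12}\Big)\bar h^2+\frac{\Delta_k}{16}+C\eta
 =-\frac{\bar h^2}4+\frac{\Delta_k}{16}+C\eta .
\end{align*}
As $[b]_k=[\bar b]_k$, the triangle inequality, \eqref{Eq:Hfacts} and \eqref{Eq:Chi} give $\Delta_k\le2\bar h^2+2\chi^2$. So the last expression is at most $-\Delta_k/16+C\eta$, which is \eqref{Eq:CondMoment}.
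\end{proof}

\subsection{Proof of Proposition \ref{Prop:Minimax}}

Choose a level $J$ with $L:=2^{Jd}\simeq(n/\theta)^{d/(2\alpha+d)}$. Let $\Ical$ index $|\Ical|\simeq L$ wavelets of level $J$ that are translates of each other and have disjoint supports. For $\sigma\in\{0,1\}^\Ical$ put
$$
 p_\sigma=c_1\theta+\delta\sum_{l\in\Ical}\sigma_l\psi_l,\qquad\delta=c_2\sqrt{\theta/n}.
$$
The second term has $B^\alpha_{r,\infty}$-norm $\lesssim\delta L^{\alpha/d+1/2}\lesssim c_2$. Its supremum norm is $\lesssim\delta\sqrt L\lesssim c_2(\theta/n)^{\alpha/(2\alpha+d)}\le c_2\theta$, since $\theta\ge n^{-\alpha/(\alpha+d)}$. Taking first $c_1$ and then $c_2$ small, we obtain $p_\sigma\in\Pcal(\alpha,r,R)$ and $c_1\theta/2\le p_\sigma\le2c_1\theta\le\theta$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback--Leibler divergence between $Q^{(n)}_{p_\sigma}$ and $Q^{(n)}_{p_{\sigma'}}$ is at most $4n\delta^2/(c_1\theta)$, which is at most $1$ for small $c_2$.

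Let $|\cdot|$ denote Hamming distance. By Assouad's lemma, \cite[Theorem 2.12]{T09}, this bound on neighbouring divergences implies that every estimator $\hat\sigma$ has $E^{(n)}_{p_\sigma}|\hat\sigma-\sigma|\ge c_3|\Ical|$ for some $\sigma$, with $c_3>0$ universal. Since $|\hat\sigma-\sigma|\le|\Ical|$, the event $|\hat\sigma-\sigma|\ge c_3|\Ical|/2$ then has probability at least $c_3/2$. Moreover,
$$
 \|p_\sigma-p_{\sigma'}\|_1\gtrsim\delta L^{-1/2}|\sigma-\sigma'|,\qquad h_\mu^2(p_\sigma,p_{\sigma'})\gtrsim\delta^2\theta^{-1}|\sigma-\sigma'| .
$$
Let $p_{\hat\sigma}$ be a vertex closest to $\hat p$ in the relevant metric. On the event above, the triangle inequality gives $\|\hat p-p_\sigma\|_1\gtrsim\delta\sqrt L\simeq(\theta/n)^{\alpha/(2\alpha+d)}$ in the first case and $h^2_\mu(\hat p,p_\sigma)\gtrsim L/n$ in the second. For $\theta=n^{-\alpha/(\alpha+d)}$ we have $L/n\simeq n^{-\alpha/(\alpha+d)}$. \qed

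\subsection{Proof of Theorem \ref{Theo:Failure}}

In this section $\alpha$ is the hyper-parameter in \eqref{Eq:DG}, $P_\alpha$ is the prior law of $W$ given $\alpha$, and $\Pi_n^{\rm DG}$ also denotes the joint prior law of $(\alpha,W)$. Put $\mathcal L_n(w):=\Ln(H\circ w)/\Ln(p_0)$. The function
$$
 g(\alpha):=\frac{2\alpha}{(2\alpha+d)(\alpha+1)}
$$
is strictly decreasing on $[d,\infty)$, as its derivative has the sign of $d-2\alpha^2$. Also $g(d)=2/(3d+3)\le1/(d+2)\le1/3$. Fix $\alpha_1>d$ with $\alpha_1/(2\alpha_1+d)<1/3+\zeta$, and numbers $u_0,u_1$ with
$$
 g(\alpha_1)<u_1<u_0<g(d).
$$
Steps 1--3 show that the posterior mass of $\{\alpha\ge\alpha_1\}$ vanishes. Step 4 shows that the posterior is too spread out on $\{\alpha<\alpha_1\}$. Throughout, $n$ is large.

\medskip\noindent\emph{Step 1: the marginal likelihood.}
Let $s_0=n^{-u_0}$ and $w_0(x)=\log(x_1+s_0)-\log(2-x_1)$, so that $H\circ w_0=(x_1+s_0)/(2+s_0)$. Fix a non-degenerate compact interval $\mathcal J\subset(d,S)$, close enough to $d$ that $g(\alpha)>u_0$ and $d/(2\alpha+d)>u_0$ on $\mathcal J$. The bounds below are uniform in $\alpha\in\mathcal J$.

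For each integer $i\ge0$, there are $O(2^{J(d-1)})$ wavelets of level $J$ whose supporting cube lies at a distance in $[i2^{-J},(i+1)2^{-J})$ from the face $\{x_1=0\}$. By the vanishing moments and Taylor's formula, and since $\|w_0\|_\infty\lesssim\log n$, the corresponding coefficients of $w_0$ are $\lesssim2^{-Jd/2}\min\{\log n,(i+2^Js_0)^{-S}\}$ in absolute value. As $1<\alpha<S$,
$$
 \|w_0\|_{B^\alpha_1}\lesssim\log n\sum_{J\ge0}2^{J(\alpha-1)}\min\{1,(2^Js_0)^{1-S}\}\lesssim s_0^{1-\alpha}\log n .
$$
By \eqref{Eq:Block}, the $P_\alpha$-mean of $\|W\|_\infty$ is $\lesssim n^{-d/(2\alpha+d)}\sum_j(j+1)2^{-j(\alpha/d-1)}=o(s_0)$. So $P_\alpha(\|W\|_\infty\le s_0)\ge1/2$. Shifting the $l$th coordinate by $u$ changes its log-density by at most $|u|/(2\sigma_{\alpha,l})$. This gives the decentering bound of \cite{ADH21},
$$
 P_\alpha(\|W-w_0\|_\infty\le s_0)\ge\tfrac12\exp\big(-\tfrac12n^{\frac d{2\alpha+d}}\|w_0\|_{B^\alpha_1}\big)\ge e^{-Cns_0^2\log n},
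$$
where the last step uses $u_0<g(\alpha)$. The hyper-prior mass of $\mathcal J$ is $\gtrsim e^{-n^{1/3}}/\log n$, and $n^{1/3}\le ns_0^2$. Hence $F:=\{w:\|w-w_0\|_\infty\le s_0\}$ has prior mass at least $e^{-Cns_0^2\log n}$.

For $w\in F$ and $p=H\circ w$ we have $|p-p_0|\lesssim s_0$ and $p(1-p)\gtrsim x_1+s_0$. Therefore
$$
 \En\big[1/\mathcal L_n(w)\big]=\Big(1+\int\frac{(p-p_0)^2}{p(1-p)}dx\Big)^n\le e^{Cns_0^2\log n}.
$$
Apply Jensen's inequality to the prior conditioned on $F$, and then Markov's inequality. With probability tending to one,
\begin{equation}\label{Eq:Evidence}
 \int\mathcal L_n\,d\Pi_n^{\rm DG}\ge\exp(-Cn^{1-2u_0}\log n).
\end{equation}

\medskip\noindent\emph{Step 2: smooth draws do not fit the zero.}
Choose $s_1=2^{-J}$ with $s_1\le n^{-u_1}<2s_1$, and let $L=2^{Jd}$. Split $W=W'+W''$ into the terms with $l\le L$ and $l>L$.

Rescale any dyadic cube of side $s_1$ adjacent to $\{x_1=0\}$ to the unit cube, with coordinates $y$. The restriction of $W'$ becomes an element of a fixed finite-dimensional space $\mathcal V$ of bounded functions, which we may take to contain the constants. The logit $H^{-1}\circ p_0$ becomes $\log y_1+\log(s_1/2)+O(s_1)$. Finite-dimensional spaces are closed under convergence in measure, and $\log y_1$ is unbounded. So
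$$
 c_1:=\inf_{\phi\in\mathcal V}\int_{\cube}\min\{1,|\phi(y)-\log y_1|\}\,dy>0 .
$$
If $\|W''\|_1\le c_1s_1/4$, summing over these cubes gives
$$
 \int_{\{x_1\le s_1\}}\min\{1,|W-H^{-1}\circ p_0|\}\,dx\ge c_1s_1/2 .
$$
Then $|W-H^{-1}\circ p_0|\ge c_1/4$ on a subset of $\{c_1s_1/8\le x_1\le s_1\}$ of measure at least $c_1s_1/8$. On that subset, $h^2(H\circ W,p_0)\gtrsim p_0\gtrsim s_1$. Thus, for some $c_2>0$,
\begin{equation}\label{Eq:Separated}
 \|W''\|_1\le c_1s_1/4\quad\Longrightarrow\quad h_\mu(H\circ W,p_0)\ge c_2s_1 .
\end{equation}
For $\alpha\ge\alpha_1$ and $l>L$, the bound $\|\psi_l\|_1\lesssim l^{-1/2}$ gives
$$
 ns_1\sigma_{\alpha,l}\|\psi_l\|_1\lesssim n^{\frac{2\alpha}{2\alpha+d}}s_1^{\alpha+1}(l/L)^{-\alpha/d}\le n^{(\alpha+1)(g(\alpha)-u_1)}(l/L)^{-\alpha_1/d}.
$$
The power of $n$ tends to zero uniformly in $\alpha\ge\alpha_1$. Since $Ee^{u|\xi_l|}=(1-2u)^{-1}$ for $u<1/2$, the $P_\alpha$-mean of $\exp(ns_1\|W''\|_1)$ is at most $e^L$. Also $L=o(ns_1^2)$, because $u_1<1/(d+2)$. Hence
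\begin{equation}\label{Eq:Tail}
 \sup_{\alpha\ge\alpha_1}P_\alpha(\|W''\|_1>c_1s_1/4)\le e^{-c_1ns_1^2/8}.
\end{equation}

\medskip\noindent\emph{Step 3: the posterior of $\alpha$.}
We use the square-root summability argument of Walker \cite{W04}. Let $\Pi'$ be the restriction of the prior to $\{\alpha\ge\alpha_1\}$. Put $L_1=n^{1/3}$, $\vartheta=(\alpha_1/d-1)/2>0$, and $\delta_l=n^{-1/2}\min\{1,(l/L_1)^{-1/2-\vartheta}\}$. For a finitely supported integer sequence $z$, let $F_z$ be the box of those $w$ whose $l$th coefficient lies in $[(z_l-\frac12)\delta_l,(z_l+\frac12)\delta_l)$ for every $l$.

By \eqref{Eq:DG}, for all $\alpha\ge\alpha_1$ we have $\delta_l/\sigma_{\alpha,l}\ge b_l$, where $b_l=n^{-1/2}$ for $l\le L_1$ and $b_l=(l/L_1)^\vartheta$ for $l>L_1$. By the Borel--Cantelli lemma, the boxes carry all the mass of $\Pi'$. Moreover, $\Pi'(F_z)\le\prod_le^{-b_l|z_l|/4}$, so
\begin{equation}\label{Eq:Roots}
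 \sum_z\Pi'(F_z)^{1/2}\le\prod_l\Big(1+\frac2{e^{b_l/8}-1}\Big)\le e^{Cn^{1/3}\log n}.
\end{equation}

Each box has $L^2$-diameter at most $(\sum_l\delta_l^2)^{1/2}\lesssim n^{-1/3}=o(s_1)$, and $h_\mu(H\circ w,H\circ\tilde w)\le\|w-\tilde w\|_2$. Call a box \emph{far} if it contains some $w$ with $h_\mu(H\circ w,p_0)\ge c_2s_1$. By convexity of $h^2$, every mixture $\bar p$ of the response functions in a far box satisfies $h_\mu(\bar p,p_0)\ge c_2s_1/2$. For a probability measure $\pi$ on such a box,
$$
 \int\mathcal L_n\,d\pi=\prod_{i=1}^n\frac{f_{\bar p_{i-1}(X_i)}(Y_i)}{f_{p_0(X_i)}(Y_i)},
$$
where $\bar p_{i-1}$ is the posterior mean under $\pi$ given the first $i-1$ observations. Given those observations, the square root of the $i$th factor has mean $1-h_\mu^2(\bar p_{i-1},p_0)/2\le1-c_2^2s_1^2/8$. Hence, for every far box,
$$
 \En\Big(\int_{F_z}\mathcal L_n\,d\Pi'\Big)^{1/2}\le\Pi'(F_z)^{1/2}e^{-c_2^2ns_1^2/8}.
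$$
By \eqref{Eq:Separated} and \eqref{Eq:Tail}, the other boxes have total $\Pi'$-mass at most $e^{-c_1ns_1^2/8}$, and $\En\mathcal L_n(w)\le1$ for every $w$. Using \eqref{Eq:Roots} and $u_1<1/3$, we conclude that $\En(\int\mathcal L_n\,d\Pi')^{1/2}\le\exp(-cn^{1-2u_1})$ for some $c>0$. Since $u_1<u_0$, Markov's inequality and \eqref{Eq:Evidence} yield
\begin{equation}\label{Eq:AlphaPost}
 \En\big[\Pi^{\rm DG}_n(\alpha\ge\alpha_1|\Dn)\big]\to0 .
\end{equation}

\medskip\noindent\emph{Step 4: posterior spread.}
Let $N=n^{d/(2\alpha_1+d)}$ and $\delta=n^{-1/3-\zeta}$. Choose wavelets $\psi_l$, $l\in\Ical$, that are translates of each other, have indices $l\le N$ with $l\simeq N$, and are supported in disjoint cubes $Q_l\subset\{x_1\ge1/2\}$ of equal volume $|Q_l|\simeq1/N$. We can arrange that these cubes have total volume at least a constant $c_3>0$. Call $l$ \emph{good} if
$$
 \int_{Q_l}|H\circ W-p_0|\,dx\le2\delta|Q_l|/c_3 .
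$$
If $\|H\circ W-p_0\|_1\le\delta$, then at least half of the indices in $\Ical$ are good.

Fix $l\in\Ical$. Condition on the data, on a value $\alpha<\alpha_1$, and on all coefficients of $W$ except the $l$th. Suppose that two values $u,u'$ of this coefficient both make $l$ good. We have $|\psi_l|\gtrsim\sqrt N$ on a fixed fraction of $Q_l$. By Markov's inequality, that part of $Q_l$ contains a point where both response functions are within $C\delta$ of $p_0\in[1/4,1/2]$. Since $H^{-1}$ is Lipschitz on $[1/8,5/8]$, it follows that $|u-u'|\lesssim\delta/\sqrt N$.

The conditional posterior density of the $l$th coefficient is proportional to $\exp\{\Phi(u)-|u|/(2\sigma_{\alpha,l})\}$, where the log-likelihood $\Phi$ satisfies $|\Phi''|\le A_l:=\sum_i\psi_l(X_i)^2$. By \eqref{Eq:DG}, $\sigma_{\alpha,l}\ge n^{-1/2}$, because $l\le N\le n^{d/(2\alpha+d)}$. Start at any $u$ and move in the direction of the sign of $\Phi'(u)$, or in either direction if $\Phi'(u)=0$. Over a distance $(A_l+n)^{-1/2}$, the log-density falls by at most $1$. So the density is bounded by $e(A_l+n)^{1/2}$, and the conditional probability that $l$ is good is $\lesssim\delta\sqrt{(A_l+n)/N}$.

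Since $\En A_l=n$, Markov's inequality for the number of good indices gives
$$
 \En\big[\Pi_n^{\rm DG}(\alpha<\alpha_1,\ \|H\circ W-p_0\|_1\le\delta\,|\,\Dn)\big]\lesssim\delta\sqrt{n/N}=n^{\frac{\alpha_1}{2\alpha_1+d}-\frac13-\zeta}\to0 .
$$
Together with \eqref{Eq:AlphaPost}, this proves the theorem. \qed

\end{document}
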